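\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\xvec}{{\bf x}}
\newcommand{\zvec}{{\bf z}}
\newcommand{\uvec}{{\bf u}}
\newcommand{\vvec}{{\bf v}}
\newcommand{\wvec}{{\bf w}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{On the Size of Boolean Threshold Autoencoders\\ for Vectors with Small Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Boolean threshold autoencoder passes each of $n$ given binary vectors through a narrow middle layer and then reproduces it. Melkman, Guo, Ching, Liu and Akutsu proved that if any two of the vectors share at most $M$ ones, then a single layer of $O(\sqrt M\log n)$ nodes can encode them, whatever their dimension. We show that this bound is optimal up to a constant factor for all $M\le n^{1/3}$. We then determine the cost of decoding under the same hypothesis. For $\log n\le M\le n/2$, the worst-case number of hidden nodes is $\Theta(M^{1/3}n^{2/3})$ if the middle layer is to be as small as possible, and $\Theta(\sqrt{Mn\log(n/M)})$ if it is unrestricted. We find the exact order of the whole trade-off between these two cases. In the unrestricted case three layers are enough, unless $M$ is within a polylogarithmic factor of $n$. For $M=1$ the optimal three-layer autoencoder has $\Theta(\sqrt n)$ middle nodes. With the smallest middle layer, the exponent of $n$ jumps from $1/2$ to $2/3$ between $M=1$ and $M=2$.
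\end{abstract}

\section{Introduction}

Autoencoders reduce the dimension of data by forcing it through a small layer of a neural network \cite{hinton06}. Melkman, Guo, Ching, Liu and Akutsu \cite{melkman20} asked how many nodes and layers this takes when the data are $n$ binary vectors of dimension $D$, every node computes a threshold function, and no errors are allowed. They constructed autoencoders with a logarithmic middle layer and $O(D\sqrt n)$ nodes. Akutsu and Melkman \cite{akutsu21} later reduced the decoder to $O(\sqrt{Dn})$ nodes, and proved a lower bound of $\Omega(\sqrt{Dn/d})$ for a middle layer of $d$ nodes. When $D\ge n$, neither construction improves on using a few nodes for each vector.

One result of \cite{melkman20} uses a property of the data in place of its dimension. If no two vectors have more than $M$ ones in common, then one layer of $O(\sqrt M\log n)$ nodes keeps them distinct \cite[Theorem 5]{melkman20}. We call $M$ the \emph{overlap}. The only negative result of that paper also concerns a set of small overlap: its Theorem 16 gives a set with $M=1$ that one layer can encode in $\log n$ bits, but that no single layer can decode from $\log n$ bits. The authors took their results as evidence that decoding is the harder task, and left lower bounds open.

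In this paper we determine how far these two theorems can be improved in terms of $n$ and $M$. The first is already optimal when $M\le n^{1/3}$. In the second, $\log n$ can be raised to $\Omega(\sqrt n)$ for a suitable set of overlap 1, and no further. More generally, put $\lambda=\log(n/M)$. For $\log n\le M\le n/2$, the number of hidden nodes needed in the worst case by an autoencoder with at most $d$ middle nodes is
\begin{equation}\label{e:main}
\Theta\left(\sqrt{Mn\lambda}+\min\left\{(Mn^2)^{1/3},\ \frac{Mn\lambda}{d}\right\}\right).
\end{equation}
Thus widening the middle layer gains only a constant factor until $d$ reaches about $M^{2/3}n^{1/3}\lambda$. From there the size falls in inverse proportion to $d$, until the middle layer is a constant fraction of the network.

The closest earlier work on decoding concerns \emph{sign rank}, which corresponds to one threshold layer reading a code of real numbers. Alon, Frankl and R\"odl \cite{alon85} showed that $2t+1$ real numbers suffice if every row, or every column, of the data has at most $t$ ones. Alon, Moran and Yehudayoff \cite{alon16} showed that the largest sign rank of an $n\times n$ matrix of VC dimension 2 is $\sqrt n$ up to logarithmic factors. Their lower bound counts subsets of the incidences of a projective plane, which have overlap 1. Our lower bounds for decoding adapt their counting argument and that of \cite{akutsu21}. The main new ingredient of the matching constructions is a random code of $O(t)$ \emph{bits}, for $t\ge\sqrt n$, from which a prescribed set of $t$ vectors can be recognized by one threshold node. When the overlap is small, this code can also be computed by a single layer.

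\begin{table}[t]
\begin{center}
\begin{small}
\caption{Summary of results, with $\lambda=\log(n/M)$. For autoencoders the hidden nodes are counted. The upper bound in the first row is from \cite{melkman20}.}
\label{tbl:summary}
\smallskip
\begin{tabular}{|l|lll|}
\hline
& network & nodes & overlap\\
\hline
Theorem \ref{t:enc} & encoder $D/d$ & $\Theta(\sqrt M\log n)$ & $1\le M\le n^{1/3}$\\
\hline
Theorems \ref{t:sqrt}, \ref{t:three} & autoencoder $D/d/D$ & $\Theta(\sqrt n)$ & $M=1$\\
Theorems \ref{t:lower}, \ref{t:three} & autoencoder $D/d/D$ & $\Theta(\sqrt{Mn\lambda})$ & $\log n\le M\le n/\log^{13}n$\\
\hline
Theorems \ref{t:lower}, \ref{t:deep} & any depth, $d\ge\lceil\log n\rceil$ & formula (\ref{e:main}) & $\log n\le M\le n/2$\\
Theorems \ref{t:sqrt}, \ref{t:deep} & any depth, $d=\lceil\log n\rceil$ & $n^{1/2+o(1)}$ & $M=1$\\
Theorems \ref{t:two}, \ref{t:deep} & any depth, $d=\lceil\log n\rceil$ & $n^{2/3+o(1)}$ & $2\le M<\log n$\\
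\hline
\end{tabular}
\end{small}
\end{center}
\end{table}

Table~\ref{tbl:summary} collects the results. We write $\log$ for the binary logarithm and $\ln$ for the natural one. All implied constants are absolute, and we have not tried to optimize them. Theorem numbers in \cite{melkman20} refer to the version of April 2020.

\section{Problem Definitions}

We write $[P]$ for 1 if the statement $P$ holds and 0 otherwise. A \emph{threshold function} has the form $[\wvec\cdot\xvec\ge\theta]$, with integer weights and threshold of unrestricted size. Rational weights give the same functions. The negation of a threshold function is again one. So is its conjunction with any set of input variables, as one sees by giving those variables sufficiently large weights. A \emph{Boolean threshold network} (BTN) is a layered network in which every node outside the input layer computes a threshold function of the preceding layer. The input and output layers are included when layers are counted.

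Throughout, $X_n=\{\xvec^0,\ldots,\xvec^{n-1}\}$ consists of $n\ge2$ distinct vectors in $\{0,1\}^D$, and $|\xvec|$ is the number of ones in $\xvec$.

\begin{definition}
A BTN is a \emph{perfect encoder} for $X_n$ if it is injective on $X_n$. It is a \emph{perfect autoencoder} for $X_n$ if it maps every $\xvec^i$ to itself and one of its hidden layers is designated as the \emph{middle layer}. The \emph{size} of an autoencoder is its total number of hidden nodes.
\end{definition}

\begin{definition}
Let $M\ge1$ be an integer. The set $X_n$ has \emph{overlap at most $M$} if $\xvec^i\cdot\xvec^j\le M$ for all $i\ne j$. For $d\ge\lceil\log n\rceil$, let $N(n,M,d)$ be the least $N$ such that every $X_n$ of overlap at most $M$, in any dimension, has a perfect autoencoder of size at most $N$ with at most $d$ middle nodes.
\end{definition}

\begin{example}
Take one coordinate for each edge of the complete graph on $n$ vertices, and let $\xvec^i$ indicate the edges at vertex $i$. Every vector has $n-1$ ones, but the overlap is 1. This is the set used in \cite[Theorem 16]{melkman20}.
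\end{example}

The \emph{support} of a coordinate $c$ is $A_c=\{i: x^i_c=1\}$. Given an integer $t\ge1$, we call $c$ \emph{rare} if $|A_c|\le t$, and \emph{frequent} otherwise.

\begin{proposition}\label{p:count}
Let $X_n$ have overlap at most $M\le n$.
\begin{enumerate}
\item There are at most $n^3$ distinct supports.
\item Each vector has at most $Mn/t$ ones in frequent coordinates. The supports of the frequent coordinates have total size at most $Mn^2/t$, and there are at most $Mn^2/t^2$ such coordinates.
\item If $M=1$ and $t\ge2\sqrt n$, there are fewer than $t$ frequent coordinates, and their supports have total size at most $t^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
A pair of indices lies in at most $M$ supports, so there are at most $1+n+M\binom n2\le n^3$ distinct supports. Each one of $\xvec^i$ in a frequent coordinate contributes at least $t$ to $\sum_{j\ne i}\xvec^i\cdot\xvec^j\le Mn$, which gives the second part. If $M=1$, the supports of two coordinates share at most one index, so any $u$ of them have total size at most $n+\binom u2$. For $u\le t$ this is less than $t^2$, and the third part follows.
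\end{proof}

We will use four known results.
\begin{description}
\item[(F1)] If $X_n$ has overlap at most $M$, it has a two-layer perfect encoder with $O(\sqrt M\log n)$ output nodes \cite[Theorem 5]{melkman20}.
\item[(F2)] Every $X_n$ has a four-layer perfect encoder with $O(\sqrt n+D)$ hidden nodes that, after the vectors are renumbered, maps $\xvec^i$ to the $\lceil\log n\rceil$-bit representation of $i$ \cite[Theorem 15]{melkman20}.
\item[(F3)] Threshold functions of $h$ variables induce at most $\sum_{j\le h+1}\binom sj$ labelings of any $s$ points, see \cite{anthony01}. This is at most $(s+1)^{h+1}$, and at most $(es/(h+1))^{h+1}$ if $h+1\le s$.
\item[(F4)] The sum of $r$ numbers sampled without replacement from a finite list in $[0,\mu]$ differs from its mean by $\delta$ or more with probability at most $2\exp(-2\delta^2/(r\mu^2))$ \cite{hoeffding63}.
\end{description}

\section{How Narrow Can an Encoder Be?}

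This section shows that (F1) is optimal. The factor $\sqrt M$ has the same origin as O'Neil's bound on the number of edges of a cube that a hyperplane can cut \cite{oneil71}. Like the lower bound of Rajput et al.\ for points on a sphere \cite{rajput21}, our example consists of small clusters, few of which can be split well by any one node. To obtain the full factor $\log n$ as well, we measure a split by its entropy.

\begin{theorem}\label{t:enc}
For all sufficiently large $n$ and all $M\le n^{1/3}$, there is a set $X_n$ of overlap at most $M$ such that every perfect encoder for it has at least $\frac1{40}\sqrt M\ln n$ nodes in its second layer.
\end{theorem}
\begin{proof}
Put $k=M+1$ and $q=\lfloor n^{1/13}\rfloor$. Represent a word in $\{0,\ldots,q-1\}^k$ by $k$ blocks of $q$ bits, each with a single one marking the letter. Distinct words then have at most $M$ ones in common. A \emph{line} is a set of $q$ words that agree outside one position.

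Let $H(p)=-p\ln p-(1-p)\ln(1-p)$. For a threshold function $f$ and a line $\ell$, put $H_\ell(f)=H(p)\in[0,1]$, where $p$ is the fraction of $\ell$ on which $f=1$. Lemma~\ref{l:entropy} below shows that $\Ex H_\ell(f)\le1/\sqrt k$ for a uniformly random line.

Choose $s=\lceil5k^{5/2}q\ln q\rceil$ lines $\ell_1,\ldots,\ell_s$ independently and uniformly. Since $e^y\le1+(e-1)y$ on $[0,1]$, Markov's inequality gives, for each $f$,
\[
\Pr\left(\sum_{j=1}^sH_{\ell_j}(f)\ge\frac{3s}{\sqrt k}\right)\le\exp\left(\frac{(e-4)s}{\sqrt k}\right)\le q^{-5k^2q}.
\]
By (F3), there are at most $(q^k+1)^{kq+1}\le q^{4k^2q}$ threshold functions on the set of words. We can therefore fix the lines so that the sum is below $3s/\sqrt k$ for every $f$. Their union has at most $sq=O(n^{5/6+2/13}\log n)=o(n)$ vectors. Complete it to $X_n$ with unit vectors in new coordinates.

Let $f_1,\ldots,f_d$ be the second layer of a perfect encoder. This layer is injective on each $\ell_j$, so its value at a random point of $\ell_j$ has entropy $\ln q$. By subadditivity of entropy, $\ln q\le\sum_{h=1}^dH_{\ell_j}(f_h)$. Summing over $j$ gives $s\ln q\le3sd/\sqrt k$. Hence $d\ge\frac13\sqrt k\ln q\ge\frac1{40}\sqrt M\ln n$.
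\end{proof}

It remains to prove the estimate for a random line. The quantity being bounded is an average of entropy-weighted influences, a notion studied in \cite{keller11}.

\begin{lemma}\label{l:entropy}
For every threshold function $f$ and a uniformly random line $\ell$, we have $\Ex H_\ell(f)\le1/\sqrt k$.
\end{lemma}
\begin{proof}
Rename the letters in each position so that their weights are nondecreasing. Let $u_1,\ldots,u_k$ be independent and uniform in $(0,1)$, and evaluate $f$ at the word with letters $\lfloor qu_i\rfloor$. When all variables but $u_i$ are fixed, $f$ is the indicator of $u_i\ge1-p$, where $p$ is the fraction of ones on the corresponding line.

The function $\psi(u)=\ln\frac u{1-u}=-H'(u)$ satisfies $\int_{1-p}^1\psi=H(p)$. Moreover $\psi(u_i)$ has the logistic distribution, with mean 0 and variance $\pi^2/3$. By the Cauchy--Schwarz inequality,
\[
k\,\Ex H_\ell(f)=\Ex\Big(f\sum_i\psi(u_i)\Big)=\Ex\Big((f-\tfrac12)\sum_i\psi(u_i)\Big)\le\frac12\sqrt{\frac{k\pi^2}3}\le\sqrt k.\qedhere
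\]
\end{proof}

\section{Cost of Decoding}

In this section the data are the rows of a binary matrix with $n$ rows, any two of which share at most $M$ ones. We always append an $n\times n$ identity matrix on the right. This makes the rows distinct without changing the overlap, and the appended output nodes play no part in the counting. It also allows a single layer to compute the index of a row. Thus every hard set below has a two-layer perfect encoder with $\lceil\log n\rceil$ outputs, as in \cite[Theorem 16]{melkman20}.

\begin{theorem}\label{t:sqrt}
For all $M\le n$ and $d\ge\lceil\log n\rceil$, we have $N(n,M,d)+1\ge\sqrt{Mn}/23$.
\end{theorem}
\begin{proof}
We start from an additive variant of a construction of F\"uredi \cite{furedi96}. Let $M'$ be the largest power of two not exceeding $M$, and $q$ the largest power of two with $q^2\le M'n$. Then $q\ge M'$ and $q>\sqrt{Mn/8}$. Take an additive subgroup $G$ of $\F_q$ of order $M'$. Index rows and columns by $(\F_q/G)\times\F_q$, a set of size $n_0=q^2/M'\le n$, and put a one in row $(\alpha,a)$ and column $(\beta,b)$ when $ab\in\alpha+\beta$.

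Every column has $q$ ones. The columns shared by distinct rows $(\alpha,a)$ and $(\alpha',a')$ correspond to the solutions $b$ of $(a-a')b\in\alpha-\alpha'$, and there are at most $M'$ of these. Changing ones to zeros in all possible ways, and adding $n-n_0$ zero rows, gives $2^{n_0q}$ matrices of overlap at most $M$.

Suppose that they all have autoencoders of size at most $N$, where $N+1\le q/8$. There are at most $2^{n_0N}$ possibilities for the values of the last hidden layer on the first $n_0$ rows. Given these values, consider an output node only on the $q$ rows where its column may be nonzero. By (F3) it has at most $(8e)^{q/8}$ possible behaviors there. These data determine the matrix, so $2^{n_0q}\le(16e)^{n_0q/8}$, which is false. Hence $N+1>q/8\ge\sqrt{Mn}/23$.
\end{proof}

To take the middle layer into account, we count the behaviors of the entire decoder.

\begin{lemma}\label{l:count}
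Let $d'=\min\{d,N\}$ and $\Phi=\sum_{j\le N+1}\binom nj$. At most $2^{nd'}\Phi^{N+D}$ binary $n\times D$ matrices have, after the identity is appended, a perfect autoencoder of size at most $N$ with at most $d$ middle nodes.
\end{lemma}
\begin{proof}
List the middle nodes and then the later hidden nodes, layer by layer, and pad the list to length $N$ with constant nodes. The first $d'$ nodes include the middle layer, and their values on the $n$ inputs can be chosen in at most $2^{nd'}$ ways. Each remaining node, and each of the $D$ output nodes, is a threshold function of at most $N$ earlier nodes in the list. By (F3), its values can be chosen in at most $\Phi$ ways once the earlier values are fixed.
\end{proof}

\begin{theorem}\label{t:lower}
Let $\log n\le M\le n/2$, $\lambda=\log(n/M)$ and $d\ge\lceil\log n\rceil$. Then
\[
N(n,M,d)=\Omega\left(\sqrt{Mn\lambda}+\min\left\{(Mn^2)^{1/3},\frac{Mn\lambda}d\right\}\right).
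\]
\end{theorem}
\begin{proof}
Write $N=N(n,M,d)$, $d'=\min\{d,N\}$ and $L=n/M$. The claimed bound is $O(n)$, so we may assume $N+1\le n$, and by Theorem~\ref{t:sqrt} also $L\ge2^{12}$. The same theorem gives $en/(N+1)\le23e\sqrt L\le L$. Hence $\log\Phi\le(N+1)\lambda$.

Let $D\ge N+1$ be an integer to be chosen later, and put $k=\lfloor\sqrt{DM}/4\rfloor$. Since $D\ge M\sqrt L/23$ and $M\ge12$, we have
\[
k\ge\sqrt{DM}/8,\qquad D/k\ge4\sqrt{D/M}\ge L^{1/5}.
\]
Choose $n$ rows independently and uniformly among the vectors of length $D$ with $k$ ones. Two given rows share more than $M$ ones with probability at most
\[
\binom k{M+1}\left(\frac kD\right)^{M+1}\le\left(\frac e{16}\right)^{M+1}\le n^{-2}.
\]
So at least $\frac12\binom Dk^n\ge2^{nk\lambda/5-1}$ matrices have overlap at most $M$. Lemma~\ref{l:count} yields
\[
nk\lambda/5-1\le nd'+(N+1)(N+D)\lambda.
\]
As $N+D\le2D-1$, it follows that
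\begin{equation}\label{e:count}
\frac{\lambda\sqrt{DM}}{40}\le d'+\frac{2(N+1)D\lambda}n.
\end{equation}

Now take $D=\max\{N+1,\lceil(80d')^2/(M\lambda^2)\rceil\}$. Then $d'$ is at most half of the left side of (\ref{e:count}), and therefore $(N+1)\sqrt D\ge n\sqrt M/160$. If $D=N+1$, this gives $N=\Omega((Mn^2)^{1/3})$. Otherwise $\sqrt D=O(d'/(\lambda\sqrt M))$, and it gives $N=\Omega(Mn\lambda/d')$. Thus
\[
N=\Omega\left(\min\left\{(Mn^2)^{1/3},Mn\lambda/d'\right\}\right).
\]
Using $d'\le d$ we get the second term of the theorem. Using $d'\le N$ we get the first, because $(Mn^2)^{1/3}=L^{1/6}\sqrt{Mn}=\Omega(\sqrt{Mn\lambda})$.
\end{proof}

The same powers of $n$ are forced already by overlap 2.

\begin{theorem}\label{t:two}
For $M\ge2$ and $d\ge\lceil\log n\rceil$, we have $N(n,M,d)=\Omega(\min\{n^{2/3},n/d\}/\log n)$.
\end{theorem}
\begin{proof}
Let $q$ be the least power of two with $q\ge\max\{n^{1/3},2d\}$. Index the columns by $\F_q^2$, and take as rows the graphs of $n$ distinct polynomials of degree at most two. Two graphs share at most two points. Changing ones to zeros gives $2^{nq}$ matrices of overlap at most 2. By Lemma~\ref{l:count} and (F3), $N=N(n,M,d)$ satisfies
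\[
nq/2\le n(q-d)\le(N+1)(N+q^2)\log(n+1).
\]
Hence either $N\ge q^2\ge n^{2/3}$, or $N+1\ge n/(4q\log(n+1))$.
\end{proof}

\begin{remark}
The factor $\sqrt\lambda$ in Theorem~\ref{t:lower} is the price of Boolean nodes. Take $t=\lceil\sqrt{Mn}\rceil$. The rare coordinates form a matrix with at most $t$ ones in each column, and the frequent coordinates form one with at most $t$ ones in each row. By \cite{alon85}, a single threshold layer can therefore decode the data from $O(\sqrt{Mn})$ real numbers.
\end{remark}

\section{Optimal Encoding and Decoding}

We now construct autoencoders that meet the lower bounds. They are assembled from a code, which handles the rare coordinates, and a filter, which handles the frequent ones.

The code hashes indices into buckets and is analyzed by peeling, as are invertible Bloom lookup tables \cite{goodrich11}. Each bucket holds a few integers. Writing them in binary would cost a logarithmic factor, so we let the buckets share their bits by means of an affine plane. This saving is in the spirit of coin-weighing designs \cite{lindstrom65}.

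\begin{lemma}\label{l:code}
Let $t$ be an integer with $\sqrt n\le t\le n$. There are random binary words $\zvec^0,\ldots,\zvec^{n-1}$ of a common length $O(t)$ with the following properties.
\begin{enumerate}
\item For each fixed set $A$ of at most $t$ indices, with probability at least $1-n^{-4}$ there is an integer vector $\uvec$ such that $\uvec\cdot\zvec^i\ge1$ for $i\in A$ and $\uvec\cdot\zvec^i\le-1$ for $i\notin A$.
\item For each position $h$ there are integers $r=O((n/t)^{3/2})$ and $\nu\ge\max\{n,4r\}$ such that $\{i:z^i_h=1\}$ is distributed as $R\cap\{0,\ldots,n-1\}$, where $R$ is a uniformly random $r$-subset of $\{0,\ldots,\nu-1\}$.
\item For every outcome, a BTN of constant depth with $O(t+\sqrt{n\log n})$ nodes maps the binary representation of $i$ to $\zvec^i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $m=\lceil n/t\rceil\le t$ and $b=\lceil m^{1/8}\rceil$, and take a prime $p$ with $8b^2\le p\le16b^2$. Let $B$ be the least multiple of $p^2$ with $B\ge\max\{16t,4p^2\}$. Since $p=O(m^{1/4})$, both $B$ and $p^3$ are $O(t)$.

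A \emph{table} has $B$ buckets of $m$ slots each. The slots of a bucket have distinct \emph{names} $\vvec\in\{0,\ldots,b-1\}^8$. The ten \emph{features} of a name are
\[
1,\ v_1,\ldots,v_8,\ \|\vvec\|^2,
\]
all of them integers in $[0,p]$. Take twelve tables. In each one, independently, place the $n$ indices in distinct slots uniformly at random.

Divide each table into groups of $p^2$ buckets, and identify the buckets of a group with the nonvertical lines of $\F_p^2$. For every table, group and feature, the word has $2p^2$ bits: a bit $z_P$ for each point $P$ and a bit $z_\ell$ for each nonvertical line $\ell$. Its length is thus $240B$. In $\zvec^i$ these $2p^2$ bits are zero unless $i$ lies in the group. If $i$ lies in bucket $\ell$ of the group and the feature of its name has value $y$, we set the bits of the first $y$ points of $\ell$, and the bits of all lines other than $\ell$ that pass through one of these points. Two lines meet in at most one point, so
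\begin{equation}\label{e:plane}
\sum_{P\in\ell'}z^i_P-z^i_{\ell'}=y\,[\ell'=\ell].
\end{equation}

\emph{Part 1.} Call a nonempty set of indices \emph{stuck} if no bucket of any table contains exactly one of its elements. Fix a set of $a$ indices, $2\le a\le t$, and reveal their slots in one table one at a time. Each lands in a bucket already used by the set with conditional probability at most $a/B$. If the set is stuck, this happens at least $a/2$ times, an event of probability at most $2^a(a/B)^{a/2}\le(a/4t)^{a/2}$. Therefore $A$ has a stuck subset with probability at most
\[
\sum_{a=2}^t\binom ta\left(\frac a{4t}\right)^{6a}\le\sum_{a=2}^t\left(\frac a{4t}\right)^{5a}\le t(2t)^{-10}\le n^{-4}.
\]
Here we used that $(a/4t)^a$ decreases for $a\le t$.

If there is no stuck subset, we can order $A$ as $i_1,\ldots,i_a$ and choose buckets $\beta_1,\ldots,\beta_a$ so that $\beta_j$ contains $i_j$ but none of $i_{j+1},\ldots,i_a$. For $i\in\beta_j$ let $\vvec_j(i)$ be its name in that bucket, and put
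\[
Q_j(i)=\begin{cases}1-2\|\vvec_j(i)-\vvec_j(i_j)\|^2,&i\in\beta_j,\\0,&\text{otherwise.}\end{cases}
\]
Then $Q_j(i_j)=1$, and $Q_j\le-1$ on the rest of $\beta_j$. Expanding the square and using (\ref{e:plane}) shows that $Q_j(i)$ is a homogeneous linear function of $\zvec^i$ with integer coefficients. So is the constant 1, which is the sum of the first feature over the buckets of a table. Define $\uvec$ by
\[
\uvec\cdot\zvec^i=\sum_{j=1}^aK^{a+1-j}Q_j(i)-1,
\]
where $K$ is a sufficiently large integer. If $i$ lies in no $\beta_j$, the value is $-1$. Otherwise it has the sign of $Q_j(i)$ for the first $j$ with $i\in\beta_j$. By the choice of the ordering, this sign is positive exactly when $i\in A$.

\emph{Part 2.} The bit $z^i_h$ depends only on the slot of $i$ in one table. Let $r$ be the number of slots that set it, and let $\nu=Bm$. These slots lie in one group, so $r\le p^2m$, which is $O(m^{3/2})$ and at most $\nu/4$. The claim follows by extending the placement to a uniformly random bijection from $\{0,\ldots,\nu-1\}$ to the slots.

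\emph{Part 3.} The \emph{label} of $i$ lists its group, its line and its ten feature values in each table. It has $s=O(\log n)$ bits. We first compute the label with $O(\sqrt{ns})$ nodes, by the look-up method of \cite{akutsu21}. Split the bits of $i$ into parts $i'$ and $i''$ that take $O(\sqrt{ns})$ and $O(\sqrt{n/s})$ values. One layer computes all equality tests $[i'=\alpha]$ and $[i''=\beta]$, each of which is a conjunction of literals. For each label bit and each $\beta$, the next layer has the node
\[
\Big[\,[i''=\beta]+\sum_\alpha[i'=\alpha]\ge2\,\Big],
\]
where $\alpha$ ranges over the values for which this label bit of $(\alpha,\beta)$ is 1. An OR over $\beta$ gives the label bit.

A further layer has, for each table, an equality test for every group, and for each feature an equality test for every pair of a line and a value. These are $O(B+p^3)=O(t)$ nodes. Each bit of $\zvec^i$ is the conjunction of one group test with an OR of pair tests, and hence is a threshold function of this layer.
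\end{proof}

The filter is a version of Bloom's \cite{bloom70}.

\begin{lemma}\label{l:filter}
Let $C$ be a set of coordinates, $k\ge1$ and $0<\eta<1$. There is a random layer of $\lceil4k\ln(1/\eta)\rceil$ OR nodes, and for each $c\in C$ a conjunction $T_c$ of some of these nodes, with the following properties. If $x_c=1$, then $T_c(\xvec)=1$. If $x_c=0$ and $\xvec$ has at most $k$ ones in $C$, then $T_c(\xvec)=1$ with probability at most $\eta$.
\end{lemma}
\begin{proof}
Connect each coordinate in $C$ to each node independently with probability $1/(2k)$, and let $T_c$ be the conjunction of the nodes connected to $c$. The first property is immediate. In the second case, each node is, independently and with probability at least $1/(4k)$, connected to $c$ and to none of the ones of $\xvec$. One such node makes $T_c(\xvec)=0$.
\end{proof}

Suppose that $M\le n/2$ and $\sqrt{Mn}\le t\le n$. Apply the lemma to the frequent coordinates, with $k=Mn/t$ and $\eta=M/n$. Its errors at coordinate $c$ form the set
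\[
E_c=\{i: x^i_c=0,\ T_c(\xvec^i)=1\}.
\]
By Proposition~\ref{p:count} there are at most $n$ frequent coordinates, so the expected total number of errors is at most $n^2\eta\le t^2$. Fix an outcome with at most this many errors, and call it the \emph{main filter}. It has at most $4Mn\lambda/t$ nodes and satisfies
\begin{equation}\label{e:filter}
x^i_c=T_c(\xvec^i)\wedge[i\notin E_c]\quad\text{for frequent }c,\qquad\sum_c|E_c|\le t^2.
\end{equation}

In both constructions we assume that $D\le n^3$. This is justified by Proposition~\ref{p:count}, since repeated coordinates can be ignored at the input and duplicated at the output. We also assume that $n$ is large, since bounded $n$ affects only the constants.

\begin{theorem}\label{t:three}
Let $X_n$ have overlap at most $M\le n/\log^{13}n$. Then it has a three-layer perfect autoencoder with $O(\sqrt{Mn\log(n/M)})$ middle nodes. If $M=1$, then $O(\sqrt n)$ middle nodes suffice.
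\end{theorem}
\begin{proof}
Put $t=\lceil\sqrt{Mn\lambda}\rceil$ if $M\ge2$, and $t=\lceil2\sqrt n\rceil$ if $M=1$. Call $\xvec^i$ \emph{long} if $|\xvec^i|>t/\log n$, and \emph{short} otherwise. The middle layer has three parts, each of $O(t)$ nodes.

If $M\ge2$, the first part consists of the main filter and a copy of each frequent coordinate with $|E_c|>t$. By (\ref{e:filter}) there are at most $t$ such coordinates. If $M=1$, it consists of copies of all frequent coordinates, of which there are fewer than $t$.

The second part is a filter on all coordinates, with $k=t/\log n$ and $\eta=n^{-5}$. Denote its conjunctions by $T'_c$. By a union bound we can fix it so that $T'_c(\xvec^i)=x^i_c$ for every $c$ and every short $\xvec^i$.

The third part will output the word $\zvec^i$ of Lemma~\ref{l:code} on each long $\xvec^i$, and the zero word on each short one. Its weights follow the centered Hebbian rule, familiar from sparse associative memories \cite{tsodyks88}. For a position $h$, with $r$ and $\nu$ as in the lemma, put $\rho=r/\nu\le1/4$ and use the node $[\wvec\cdot\xvec\ge1/2]$, where
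\[
\wvec=\sum_{\xvec^i\text{ long}}(z^i_h-\rho)\frac{\xvec^i}{|\xvec^i|}.
\]
For every $j$,
\[
\wvec\cdot\xvec^j=[\xvec^j\text{ is long}]\,(z^j_h-\rho)+\sum_{\xvec^i\text{ long},\ i\ne j}(z^i_h-\rho)\frac{\xvec^i\cdot\xvec^j}{|\xvec^i|}.
\]
The node is correct on $\xvec^j$ if the last sum has absolute value below $1/4$. The fractions in this sum lie in $[0,\mu]$, where $\mu=(M\log n)/t$. Pad the list of these fractions with zeros to length $\nu$. By part 2 of Lemma~\ref{l:code}, the sum is the deviation from its mean of the total of $r$ entries sampled without replacement. Since $t\ge\sqrt{Mn}$,
\[
r\mu^2=O\left((M/n)^{1/4}\log^2n\right)=O\left((\log n)^{-5/4}\right).
\]
By (F4), the node errs on $\xvec^j$ with probability at most $2\exp(-\Omega(\log^{5/4}n))$. There are $O(n^2)$ pairs $(h,j)$, so the whole third part is correct with probability $1-o(1)$.

Apply part 1 of Lemma~\ref{l:code} to $A_c$ for each rare $c$, and to $E_c$ for each frequent $c$ that was not copied. These at most $n^3$ sets were fixed before the code was drawn. Hence there is an outcome in which the third part is correct and all the corresponding vectors $\uvec_c$ exist.

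It remains to define the output nodes $y_c$. Copied coordinates are copied again. Let $\zvec$ be the value of the third part, $P_c$ the number of nodes of $T'_c$ that are 0, and $K$ an integer larger than the size of the second part. For the other coordinates put
\[
y_c=\begin{cases}
[K\uvec_c\cdot\zvec-P_c\ge0],&c\text{ rare},\\
T_c\wedge[-K\uvec_c\cdot\zvec-P_c\ge0],&c\text{ frequent}.
\end{cases}
\]
Both are threshold functions of the middle layer. On a short input $\xvec^i$ we have $\zvec={\bf 0}$, so the bracket equals $T'_c(\xvec^i)=x^i_c$. Conjunction with $T_c$ does not change this value. On a long input the first term dominates, so the bracket equals $[i\in A_c]$ for rare $c$ and $[i\notin E_c]$ for frequent $c$. With (\ref{e:filter}), this gives $y_c=x^i_c$ in every case.
\end{proof}

To narrow the middle layer, we store the index of the vector there and let the decoder rebuild the code.

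\begin{theorem}\label{t:deep}
Let $X_n$ have overlap at most $M\le n/2$, and let $\lambda=\log(n/M)$ and $d\ge\lceil\log n\rceil$. Then $X_n$ has a perfect autoencoder of constant depth with at most $d$ middle nodes and size
\[
O\left(\sqrt{Mn\lambda}+\min\left\{(Mn^2)^{1/3},\frac{Mn\lambda}d\right\}\right).
\]
If $M=1$, then size $O(\sqrt{n\log n})$ suffices even for $d=\lceil\log n\rceil$.
\end{theorem}
\begin{proof}
Composing (F1) with (F2) gives an encoder of constant depth that maps $\xvec^i$ to the binary representation of $i$. It has $O(\sqrt n+\sqrt M\log n)=O(\sqrt{Mn})$ nodes.

The decoders all use the following network. Let $\sqrt n\le t\le n$, and suppose that we are given at most $n^3$ sets of indices, such that those with more than $t$ elements have total size at most $t^2$. Cut each large set into as few \emph{pieces} of size at most $t$ as possible. This gives at most $2t$ pieces. By part 1 of Lemma~\ref{l:code} and a union bound, we can fix the code so that membership in each small set and in each piece is a threshold function of $\zvec^i$. Compute $\zvec^i$ from $i$ by part 3, and add a layer that contains a copy of $\zvec^i$ and a membership node for each piece. Membership in a large set is an OR of the latter nodes. Thus membership in every given set is a threshold function of this last layer. The network has constant depth and $O(t+\sqrt{n\log n})$ nodes.

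First take $t=t_1=\lceil(Mn^2)^{1/3}\rceil$, and let the given sets be the supports $A_c$. By Proposition~\ref{p:count}, the large ones have total size at most $Mn^2/t\le t^2$. With output nodes $[i\in A_c]$ we obtain an autoencoder of size $O(t_1)$ with $\lceil\log n\rceil$ middle nodes. If $M=1$, part 3 of that proposition allows $t=\lceil2\sqrt n\rceil$ instead, and the size is $O(\sqrt{n\log n})$.

Next put $t_2=\lceil\max\{\sqrt{Mn\lambda},8Mn\lambda/d\}\rceil$. If $t_2\ge t_1$, the first construction proves the theorem. Otherwise $t_2\le n$ and $d\ge8Mn\lambda/t_2\ge8n^{1/3}\ge2\lceil\log n\rceil$. Take $t=t_2$. The main filter has at most $4Mn\lambda/t$ nodes, which is at most $d/2$ and is $O(t)$. Compute it in the second layer and copy it through all the hidden layers. The middle layer then has at most $d$ nodes.

Let the given sets be $A_c$ for rare $c$ and $E_c$ for frequent $c$. By (\ref{e:filter}) they meet the condition on total size. The output nodes $[i\in A_c]$ and $T_c\wedge[i\notin E_c]$, respectively, are threshold functions of the last hidden layer and reproduce $\xvec^i$. Finally, $M\lambda=\Omega(\log n)$ for $1\le M\le n/2$, so $\sqrt{n\log n}=O(t_2)$ and the size is $O(t_2)$.
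\end{proof}

Comparing these two theorems with Theorems~\ref{t:sqrt} and \ref{t:lower} gives the main result.

\begin{corollary}
For $\log n\le M\le n/2$ and $d\ge\lceil\log n\rceil$, the order of $N(n,M,d)$ is given by (\ref{e:main}). If $M=1$ or $\log n\le M\le n/\log^{13}n$, then the worst-case size of three-layer autoencoders is within a constant factor of that of autoencoders of arbitrary depth.
\end{corollary}

\section{Conclusion}

We have determined, in terms of the overlap, how much harder decoding is than encoding. Over a wide range of $M$, keeping $n$ vectors distinct with one layer takes $\Theta(\sqrt M\log n)$ nodes, reproducing them takes $\Theta(\sqrt{Mn\log(n/M)})$ hidden nodes, and reproducing them from the shortest possible code takes $\Theta(M^{1/3}n^{2/3})$.

For $2\le M<\log n$ our bounds for autoencoders do not match exactly. They differ by a factor $O(\sqrt{\log n})$ for three layers, and by a polylogarithmic factor in the general trade-off. For fixed $M$ there are only $2^{O(n^{3/2})}$ square matrices of overlap at most $M$ \cite{balogh11}, so counting them cannot raise the lower bound $\Omega(\sqrt n)$. We also do not know whether three layers remain optimal when $M>n/\log^{13}n$.

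Our decoders use exponentially large weights, as the model of \cite{melkman20} permits. It would be interesting to know whether the same sizes can be reached with polynomially bounded weights.

\begin{thebibliography}{99}

\bibitem{akutsu21}
T. Akutsu and A. A. Melkman. On the size and width of the decoder of a Boolean threshold autoencoder. arXiv:2112.10933, 2021.

\bibitem{alon85}
N. Alon, P. Frankl, and V. R\"odl. Geometrical realization of set systems and probabilistic communication complexity. In \emph{Proc. FOCS}, 277--280, 1985.

\bibitem{alon16}
N. Alon, S. Moran, and A. Yehudayoff. Sign rank versus VC dimension. In \emph{Proc. COLT}, 47--80, 2016.

\bibitem{anthony01}
M. Anthony. \emph{Discrete Mathematics of Neural Networks: Selected Topics}. SIAM, 2001.

\bibitem{balogh11}
J. Balogh and W. Samotij. The number of $K_{s,t}$-free graphs. \emph{J. London Math. Soc.}, 83:368--388, 2011.

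\bibitem{bloom70}
B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. \emph{Commun. ACM}, 13:422--426, 1970.

\bibitem{furedi96}
Z. F\"uredi. New asymptotics for bipartite Tur\'an numbers. \emph{J. Combin. Theory Ser. A}, 75:141--144, 1996.

\bibitem{goodrich11}
M. T. Goodrich and M. Mitzenmacher. Invertible Bloom lookup tables. In \emph{Proc. Allerton Conference}, 792--799, 2011.

\bibitem{hinton06}
G. E. Hinton and R. R. Salakhutdinov. Reducing the dimensionality of data with neural networks. \emph{Science}, 313:504--507, 2006.

\bibitem{hoeffding63}
W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{keller11}
N. Keller. On the influences of variables on Boolean functions in product spaces. \emph{Combin. Probab. Comput.}, 20:83--102, 2011.

\bibitem{lindstrom65}
B. Lindstr\"om. On a combinatorial problem in number theory. \emph{Canad. Math. Bull.}, 8:477--490, 1965.

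\bibitem{melkman20}
A. A. Melkman, S. Guo, W.-K. Ching, P. Liu, and T. Akutsu. On the compressive power of Boolean threshold autoencoders. arXiv:2004.09735, 2020.

\bibitem{oneil71}
P. E. O'Neil. Hyperplane cuts of an $n$-cube. \emph{Discrete Math.}, 1:193--195, 1971.

\bibitem{rajput21}
S. Rajput, K. Sreenivasan, D. Papailiopoulos, and A. Karbasi. An exponential improvement on the memorization capacity of deep threshold networks. In \emph{Proc. NeurIPS}, 2021.

\bibitem{tsodyks88}
M. V. Tsodyks and M. V. Feigel'man. The enhanced storage capacity in neural networks with low activity level. \emph{Europhys. Lett.}, 6:101--105, 1988.

\end{thebibliography}

\end{document}
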